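\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Two-Sided Error Bound and Exact Stability Conditions for $\ell_1$-Minimization with Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery models often combine a noise constraint with linear inequalities describing the signal. Xu and Zhao bounded the error of $\ell_1$-minimization for such models under a rank condition and the restricted weak range space property (RSP). Their bound involves a data-dependent Robinson constant and the slack of the inequalities, and we show that it never tends to zero with the noise level. We prove a two-sided error bound that needs no assumption on the matrices, holds for every noise norm, and has explicit constants independent of the data. Its leading constant is attained. It follows that the restricted weak RSP is necessary as well as sufficient for a data-uniform bound with a slack term. We also determine, for every polyhedron, when the slack term can be removed: the sparse points of both the polyhedron and its recession cone must be recoverable. Finally, below the order of the RSP, we bound the error of every optimal solution with a sharp sparsity coefficient that is independent of the matrices.
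\end{abstract}

\section{Introduction}
A sparse signal is often known to obey further restrictions, such as nonnegativity, monotonicity or capacity bounds. Let $A\in R^{m\times n}$, $B\in R^{l\times n}$, $y\in R^m$, $b\in R^l$ and $\varepsilon\ge0$, and let $\rho$ be a norm on $R^m$. We are concerned with the model
\begin{equation}\label{P0}
\min_x\{\|x\|_0:\ \rho(Ax-y)\le\varepsilon,\ Bx\le b\},
\end{equation}
where $\|x\|_0$ is the size of the support of $x$, and with its convex relaxation
\begin{equation}\label{P1}
\min_x\{\|x\|_1:\ \rho(Ax-y)\le\varepsilon,\ Bx\le b\}.
\end{equation}
Xu and Zhao \cite{XZ} studied these problems for
\begin{equation}\label{rho}
\rho(\xi)=a_1\|\xi\|_2+a_2\|U^T\xi\|_\infty+a_3\|U^T\xi\|_1,
\end{equation}
where $U$ has full row rank and the numbers $a_i\ge0$ add up to one. Basis pursuit, its quadratically constrained version and the Dantzig selector all have this form.

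Let $\sigma_k(x)_1=\min\{\|x-z\|_1:\|z\|_0\le k\}$. The aim of a stability analysis is an estimate
\begin{equation}\label{stab}
\|x-x^*\|_2\le C_1\sigma_k(x)_1+C_2\varepsilon
\end{equation}
between a feasible vector $x$ and an optimal solution $x^*$ of \eqref{P1}. Without inequalities, such estimates follow from restricted isometry or null space properties \cite{FR}. Zhao, Jiang and Luo \cite{ZJL} and Zhao and Li \cite{ZL} allowed multiple minimizers and used the weak range space property (RSP), which is necessary and sufficient in the case of basis pursuit. The result closest to ours is \cite[Theorem 4.4]{XZ}. It assumes that $\varepsilon>0$, that $\rho$ is given by \eqref{rho}, that $C=[A^T,B^T]^T$ has full row rank, and that $(A^T,B^T)$ has the restricted weak RSP of order $k$. For each $x\in R^n$ it provides an optimal $x^*$ with
\begin{equation}\label{old}
\begin{split}
\|x-x^*\|_2\le\varepsilon'+2\sigma'\big\{&2\sigma_k(x)_1+N(x)+\vartheta(c)\|Bx-b\|_{c'}\\
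&+\|(Bx-b)^+\|_1+(\rho(Ax-y)-\varepsilon)^+\big\},
\end{split}
\end{equation}
where $N(x)=\varepsilon\hat\Upsilon+\Upsilon(d,\hat d)\|U^T(Ax-y)\|_{d'}$. The matrix constants $\vartheta,\Upsilon,\hat\Upsilon$ are recalled in Section \ref{sec:special}. The number $\varepsilon'>0$ is the accuracy of a polytope approximation, and $\sigma'$ is the Robinson constant of a system whose coefficients involve that polytope and $(y,b,\varepsilon)$.

Three things separate \eqref{old} from \eqref{stab}. First, we show that $\sigma'\ge1/\varepsilon$, so the right-hand side of \eqref{old} is at least $2\hat\Upsilon$ however small the noise is. Second, the slack $\|Bx-b\|_{c'}$ need not vanish at a sparse feasible point. Third, the rank condition excludes the constraint $x\ge0$ and all boxes.

In this paper we address all three points. For arbitrary $A$, $B$ and $\rho$ we prove (Theorem \ref{main}) that
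\[
\Delta_b(x)\le\min_{x^*\ \mathrm{optimal}}\big(\|x-x^*\|_1+\|B(x-x^*)\|_1\big)\le\kappa\big\{\Delta_b(x)+\tau(\varepsilon+\rho(Ax-y))\big\}.
\]
Here $\Delta_b(x)$ is an explicit analogue of $\sigma_k(x)_1$, and $\kappa,\tau$ do not depend on $(y,b,\varepsilon)$. From this we derive a necessary and sufficient condition for stability with a slack term, uniformly in $b$ (Theorem \ref{uniform}), and one for \eqref{stab} itself on any given polyhedron (Theorem \ref{fixed}). We also show that, at any sparsity level $k'<k$, the hypotheses of \cite{XZ} control \emph{every} optimal solution, with the sharp coefficient $2(n-k)/(k-k')$ and no Robinson constant (Theorem \ref{lower}).

Several ingredients come from earlier work. Lipschitz dependence of the solutions of a linear program on the right-hand side is classical \cite{MS}. The exchange argument in Lemma \ref{prox} is that of the proximity theorems in \cite{CGST,HS}, and $\kappa$ is an $\ell_1$ version of the circuit imbalance measure \cite{DNV,ENV}. Yang, Yao and Zhang \cite{YYZ} use the reduction to fibres of $A$, which we also use, to prove local Lipschitz continuity of solution sets. Chaudhry, Monod and Yano \cite{CMY} estimate Hoffman constants of LASSO optimality systems. Uniqueness under polyhedral constraints is characterized in \cite{MoS}, and stable recovery of a single signal in \cite{ZYY,NPV}. Exact recovery is known to imply stability for polyhedral norms without side constraints \cite{Flinth} and for nonnegative residual minimization \cite{ZJ}. On a general polyhedron, exact recovery does not imply \eqref{stab}, and Theorem \ref{fixed} identifies the missing condition.

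Section \ref{sec:rsp} introduces the range space properties that we need. Section \ref{sec:pert} studies perturbations of the solution set. The main results are proved in Section \ref{sec:main}, and Section \ref{sec:special} treats special cases, including the setting of \cite{XZ}.

\section*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\bar J$ for the complement of an index set $J$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere, $x^+$ is the componentwise positive part, $e$ is the vector of ones, and $e_j$ is a coordinate vector. We put $J_\pm(x)=\{j:\pm x_j>0\}$ and call $x$ $k$-sparse if $\|x\|_0\le k$. The range of $A$ is $\mathcal R(A)$. Let $P_b=\{x:Bx\le b\}$, so that $P_0$ is the recession cone of every nonempty $P_b$. The case $l=0$ is allowed. The solution set of \eqref{P1} is $S(y,b,\varepsilon)$. It is nonempty and compact whenever \eqref{P1} is feasible. Errors are measured in the norm
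\[
\|v\|_B=\|v\|_1+\|Bv\|_1\ \ge\ \|v\|_2 .
\]

\section{Range space properties with side constraints}\label{sec:rsp}
The RSP of \cite{ZJL,XZ} prescribes the signs of a dual vector. We also record which inequalities may be used to build it.

\begin{definition}
A \emph{pattern} is a triple $(J_1,J_2,I)$, where $J_1,J_2\subseteq[n]$ are disjoint and $I\subseteq[l]$. It is \emph{certified} if there are $\nu\in R^m$ and $h\in R^l$ with $h\le0$ and $h_{\bar I}=0$ such that $\eta=A^T\nu+B^Th$ satisfies
\[
\eta_j=1\ \ (j\in J_1),\qquad\eta_j=-1\ \ (j\in J_2),\qquad\|\eta\|_\infty\le1 .
\]
We call $(\nu,h)$ a \emph{certificate}. The pattern of a point $z\in P_b$ is $(J_+(z),J_-(z),\{i:(Bz)_i=b_i\})$.
\end{definition}

A pattern stays certified when $J_1,J_2$ are reduced or $I$ is enlarged. The pattern $(\emptyset,\emptyset,\emptyset)$ is always certified.

\begin{definition}[Restricted weak RSP of order $(k,r)$]\label{def:kr}
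Let $0\le r\le l$. The pair $(A^T,B^T)$ has this property if every pattern with $|J_1|+|J_2|\le k$ and $|I|\ge l-r$ is certified.
\end{definition}

For $r=0$ this is the restricted weak RSP of order $k$ from \cite{XZ}. For $r=l$ it is the weak RSP of order $k$ of $A^T$ from \cite{ZJL}. When $b$ is fixed, only the patterns that occur in $P_b$ should matter, which suggests the next notion.

\begin{definition}[Facial weak RSP of order $k$ at $b$]
The pair $(A^T,B^T)$ has this property if the pattern of every $k$-sparse point of $P_b$ is certified.
\end{definition}

We say that $z$ is \emph{recovered in $P_b$} if $z\in S(Az,b,0)$, and \emph{uniquely recovered in $P_b$} if $S(Az,b,0)=\{z\}$.

\begin{lemma}\label{kkt}
A point $z\in P_b$ is recovered in $P_b$ if and only if its pattern is certified.
\end{lemma}

\begin{proof}
The constraints are linear, so $z$ is optimal if and only if some $\eta\in\partial\|z\|_1$ equals $A^T\nu+B^Th$, with $h\le0$ supported on the active inequalities.
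\end{proof}

\section{Perturbation of the solution set of \eqref{P1}}\label{sec:pert}
We treat a vector and its slack as one point of $R^{n+l}$. Define
\[
q_b(x)=(x,b-Bx),\qquad W=\{(v,-Bv):Av=0\},\qquad
f(z,s)=\begin{cases}\|z\|_1,&s\ge0,\\+\infty,&\text{otherwise.}\end{cases}
\]
Then $\|q_b(x)-q_b(z)\|_1=\|x-z\|_B$ and $q_b(x)+W=\{q_b(z):Az=Ax\}$. A minimizer of $f$ is always understood to have a finite value. Thus the minimizers of $f$ on $q_b(x)+W$ are the points $q_b(z)$ with $z\in S(Ax,b,0)$.

Let $\M$ be the set of points $p\in R^{n+l}$ that minimize $f$ on $p+W$, and let $\M^\circ$ consist of those that do so uniquely. Both sets are cones containing $0$, and neither depends on $(y,b,\varepsilon)$. Put
\[
\Delta_b(x)=\inf_{p\in\M}\|q_b(x)-p\|_1,\qquad\Delta_b^\circ(x)=\inf_{p\in\M^\circ}\|q_b(x)-p\|_1 .
\]

\begin{lemma}\label{formula}
The infimum defining $\Delta_b(x)$ is attained, and
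\begin{equation}\label{delta}
\Delta_b(x)=\|(Bx-b)^+\|_1+\min\Big\{\sum_{j\notin J_1}x_j^++\sum_{j\notin J_2}(-x_j)^++\sum_{i\in I}(b-Bx)_i^+\Big\},
\end{equation}
where the minimum is taken over all certified patterns $(J_1,J_2,I)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{kkt} with right-hand side $Bz+s$. It shows that $(z,s)\in\M$ if and only if $s\ge0$ and $(J_+(z),J_-(z),\{i:s_i=0\})$ is certified. Hence $\M$ is the union, over the certified patterns, of the sets
\[
\{(z,s):\ z_j\le0\ (j\notin J_1),\ \ z_j\ge0\ (j\notin J_2),\ \ s\ge0,\ \ s_I=0\}.
\]
Each is a product of closed intervals. Computing the distance coordinate by coordinate gives \eqref{delta}.
\end{proof}

A nonzero $g\in W$ is \emph{elementary} if no nonzero vector of $W$ has its support strictly contained in that of $g$. Up to scaling there are finitely many such vectors, so we may define
\begin{equation}\label{kappa}
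\kappa=\kappa(A,B)=\max_{g\ \mathrm{elementary}}\ \frac{\|g\|_1}{\min\{|g_i|:g_i\ne0\}},
\end{equation}
with $\kappa=1$ if $W=\{0\}$.

\begin{lemma}[Rockafellar \cite{Rock}]\label{conf}
Every nonzero $w\in W$ is a finite sum of elementary vectors $g^j$ such that $g^j_iw_i>0$ whenever $g^j_i\ne0$.
\end{lemma}

The next lemma is stated with a free base point $a$. This allows us to treat the signal error and the noise together without increasing the constant.

\begin{lemma}\label{prox}
Let $p\in\M$ and $q\in R^{n+l}$, and suppose that $f$ is finite somewhere on $q+W$. Then some minimizer $q^*$ of $f$ on $q+W$ satisfies
\begin{equation}\label{three}
\|q^*-a\|_1\le\kappa\big(\|p-a\|_1+\|q-a\|_1\big)\qquad\text{for all }a\in R^{n+l}.
\end{equation}
If $p\in\M^\circ$, then every minimizer satisfies \eqref{three}.
\end{lemma}

\begin{proof}
The minimizers form a nonempty compact set. Let $q^*$ be one that is nearest to $q$ in the $\ell_1$-norm, or an arbitrary one if $p\in\M^\circ$. Put $w=q^*-q\in W$. Since $\kappa\ge1$, we may assume $w\ne0$. Write $w=\sum_jg^j$ as in Lemma \ref{conf}, and let
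\[
T=\{i:\ w_i\ne0,\ w_i(q_i^*-p_i)\le0\}.
\]
For $i\in T$, the number $q_i^*$ lies between $q_i$ and $p_i$.

We claim that the support of each $g=g^j$ meets $T$. Otherwise $g_i(q_i^*-p_i)>0$ whenever $g_i\ne0$. For small $t\in(0,1)$ and all $i$, the numbers $p_i+tg_i$ and $q_i^*-tg_i$ then lie between $p_i$ and $q_i^*$, and their sum is $p_i+q_i^*$. As $f$ is a sum of convex functions of single coordinates,
\begin{equation}\label{exch}
f(p+tg)+f(q^*-tg)\le f(p)+f(q^*).
\end{equation}
Both $p$ and $q^*$ are minimizers on their translates of $W$, so \eqref{exch} forces $p+tg$ and $q^*-tg$ to be minimizers as well. If $p\in\M^\circ$, this contradicts uniqueness. Otherwise it contradicts the choice of $q^*$, because $\|w-tg\|_1<\|w\|_1$. The claim follows.

By \eqref{kappa}, $\|g^j\|_1\le\kappa\|g^j_T\|_1$ for each $j$. There is no cancellation in the sum $\sum_jg^j$, and therefore
\[
\|w_{\bar T}\|_1\le(\kappa-1)\|w_T\|_1 .
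\]
Put $\mu_i=|p_i-a_i|+|q_i-a_i|$. For $i\in T$ we have $|q_i^*-a_i|\le\mu_i$ and $|w_i|\le|p_i-q_i|\le\mu_i$. For $i\notin T$ we have $|q_i^*-a_i|\le\mu_i+|w_i|$. Hence
\[
\|q^*-a\|_1\le\sum_i\mu_i+(\kappa-1)\sum_{i\in T}\mu_i\le\kappa\sum_i\mu_i.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}
The noise enters through the constant
\begin{equation}\label{tau}
\tau=\max_{\xi\in\mathcal R(A),\ \rho(\xi)\le1}\ \min\{\|u\|_B:Au=\xi\},
\end{equation}
which is finite and depends only on $A$, $B$ and $\rho$. We shall also use the following classical bound.

\begin{lemma}[Hoffman \cite{Hoffman}]\label{hoff}
For matrices $M_1,M_2$ there is a constant $\sigma$ with the following property. Whenever $Q=\{z:M_1z\le p_1,\ M_2z=p_2\}$ is nonempty, the Euclidean distance from any $x$ to $Q$ is at most $\sigma\big(\|(M_1x-p_1)^+\|_1+\|M_2x-p_2\|_1\big)$.
\end{lemma}

Our principal estimate requires no rank condition and no range space property.

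\begin{theorem}\label{main}
Let $A$, $B$ and the norm $\rho$ be arbitrary, let \eqref{P1} be feasible, and put $S=S(y,b,\varepsilon)$. For every $x\in R^n$,
\begin{equation}\label{two}
\Delta_b(x)\le\min_{x^*\in S}\|x-x^*\|_B\le\kappa\big\{\Delta_b(x)+\tau(\varepsilon+\rho(Ax-y))\big\},
\end{equation}
and
\begin{equation}\label{all}
\max_{x^*\in S}\|x-x^*\|_B\le\kappa\big\{\Delta_b^\circ(x)+\tau(\varepsilon+\rho(Ax-y))\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat x\in S$ be arbitrary. Every $z\in P_b$ with $Az=A\hat x$ is feasible for \eqref{P1}. Consequently
\begin{equation}\label{fibre}
\hat x\in S(A\hat x,b,0)\subseteq S.
\end{equation}
In particular $q_b(\hat x)\in\M$, so $\Delta_b(x)\le\|x-\hat x\|_B$. This proves the lower bound.

By \eqref{tau} there is a vector $u$ with $Au=A(\hat x-x)$ and
\[
\|u\|_B\le\tau\rho(A\hat x-Ax)\le\tau(\varepsilon+\rho(Ax-y)).
\]
Put $a=q_b(x)$ and $q=q_b(x+u)$, so that $\|q-a\|_1=\|u\|_B$. The minimizers of $f$ on $q+W$ are the points $q_b(z)$ with $z\in S(A\hat x,b,0)$. Apply Lemma \ref{prox} with a point $p\in\M$ nearest to $a$. In view of \eqref{fibre}, we obtain $x^*\in S$ with
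\[
\|x-x^*\|_B\le\kappa(\Delta_b(x)+\|u\|_B).
\]
This proves \eqref{two}. For any $p\in\M^\circ$, the same lemma applies to $q^*=q_b(\hat x)$. Taking the infimum over such $p$ gives \eqref{all}.
\end{proof}

The order of the noise term is correct. Indeed, let $A\ne0$, $b\ge0$, $0\ne x\in P_b$ and $y=Ax$, and put $\gamma=\max_j\rho(Ae_j)$. Then $(1-t)x$ is feasible for $t=\min\{1,\varepsilon/(\gamma\|x\|_1)\}$, so every optimal $x^*$ has $\|x-x^*\|_1\ge\min\{\|x\|_1,\varepsilon/\gamma\}$. For $\varepsilon\le\gamma\|x\|_1$, the distance from $x$ to $S$ is therefore bounded above and below by constant multiples of $\Delta_b(x)+\varepsilon$.

We now characterize the bounds that hold for all $b$. The case $r=0$ has the same range space hypothesis as \eqref{old}. For $r>0$, the $r$ largest slacks are removed from the bound.

\begin{theorem}\label{uniform}
For $0\le r\le l$, the following statements are equivalent.
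\begin{enumerate}
\item[(a)] $(A^T,B^T)$ has the restricted weak RSP of order $(k,r)$.
\item[(b)] Whenever \eqref{P1} is feasible and $x\in R^n$, some $x^*\in S(y,b,\varepsilon)$ satisfies
\begin{equation}\label{new}
\begin{split}
\|x-x^*\|_B\le\kappa\big\{&\sigma_k(x)_1+\sigma_r((b-Bx)^+)_1+\|(Bx-b)^+\|_1\\
&+\tau(\varepsilon+\rho(Ax-y))\big\}.
\end{split}
\end{equation}
\item[(c)] Whenever $x$ is $k$-sparse and $b-Bx$ is nonnegative and $r$-sparse, the distance from $x$ to $S(Ax,b,\varepsilon)$ tends to zero as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Let $J$ index the $k$ largest entries of $|x|$, and let $\bar I$ index the $r$ largest entries of $(b-Bx)^+$. The pattern $(J\cap J_+(x),J\cap J_-(x),I)$ is certified. For this pattern the expression in braces in \eqref{delta} equals $\sigma_k(x)_1+\sigma_r((b-Bx)^+)_1$. Thus \eqref{two} gives (b). Clearly (b) implies (c).

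Assume (c), and take a pattern as in Definition \ref{def:kr}. Put $x=e_{J_1}-e_{J_2}$ and $b=Bx+e_{\bar I}$, so that $x\in P_b$ has exactly this pattern. Choose $x_\varepsilon\in S(Ax,b,\varepsilon)$ with $x_\varepsilon\to x$. If $z\in P_b$ and $Az=Ax$, then $\|x_\varepsilon\|_1\le\|z\|_1$ for all $\varepsilon$, and so $\|x\|_1\le\|z\|_1$. By Lemma \ref{kkt}, the pattern is certified.
\end{proof}

By (c), no bound of the form \eqref{new} with constants independent of $\varepsilon$ can hold under a weaker hypothesis than (a). Next we fix $b$ and characterize the slack-free estimate \eqref{stab}. The choice of norm on its left-hand side affects only the constants.

\begin{theorem}\label{fixed}
Fix $A,B,\rho$, $1\le k\le n$ and $b$ with $P_b\ne\emptyset$. Consider the estimate
\begin{equation}\label{free}
\|x-x^*\|_B\le C_1\sigma_k(x)_1+C_2\varepsilon,
\end{equation}
required for all $y$, all $\varepsilon\ge0$ and all $x$ feasible for \eqref{P1}, with $C_1,C_2$ independent of $(x,y,\varepsilon)$.
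\begin{enumerate}
\item[(i)] It holds for some $x^*\in S(y,b,\varepsilon)$ if and only if $(A^T,B^T)$ has the facial weak RSP of order $k$ both at $b$ and at $0$.
\item[(ii)] It holds for every $x^*\in S(y,b,\varepsilon)$ if and only if, for both $b'=b$ and $b'=0$, every $k$-sparse point of $P_{b'}$ is uniquely recovered in $P_{b'}$.
\end{enumerate}
In both cases one can take $C_2=2\kappa\tau$.
\end{theorem}

\begin{proof}
\underline{Sufficiency.} The hypothesis says that $q_{b'}(z)$ belongs to $\M$ in case (i), and to $\M^\circ$ in case (ii), for all $k$-sparse $z\in P_{b'}$ and $b'\in\{b,0\}$. By Theorem \ref{main}, it suffices to find such a point within a constant multiple of $\sigma_k(x)_1$ of $q_b(x)$, for each $x\in P_b$.

Let $J$ index the $k$ largest entries of $|x|$. By Lemma \ref{hoff} there is $L=L(B,k)$ such that the system $Bz\le b'$, $z_{\bar J}=0$, if solvable, has a solution with
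\[
\|x-z\|_B\le L\big(\sigma_k(x)_1+\|(Bx-b')^+\|_1\big).
\]
If it is solvable for $b'=b$, we obtain $\|q_b(x)-q_b(z)\|_1\le L\sigma_k(x)_1$.

Otherwise the number $\delta_J=\min\{\|z_{\bar J}\|_1:z\in P_b\}$ is positive, because this linear program attains its minimum. Moreover $\sigma_k(x)_1\ge\delta_J$. The system is always solvable for $b'=0$, and $\|(Bx)^+\|_1\le\|b\|_1$. We obtain a $k$-sparse $z\in P_0$ with
\[
\|q_b(x)-q_0(z)\|_1\le\|x-z\|_B+\|b\|_1\le\Big(L+\frac{(L+1)\|b\|_1}{\delta_J}\Big)\sigma_k(x)_1 .
\]
There are finitely many sets $J$, so sufficiency follows.

\underline{Necessity.} Apply \eqref{free} to a $k$-sparse $x\in P_b$ with $y=Ax$ and $\varepsilon=0$. This gives the condition at $b$ in both cases.

Now let $z\in P_0$ be $k$-sparse. Fix $x^0\in P_b$, and for $t>0$ put $x^t=x^0+tz\in P_b$ and $S_t=S(Ax^t,b,0)$. Since $\sigma_k(x^t)_1\le\|x^0\|_1$, some point of $S_t$ is within $\|\cdot\|_B$-distance $K=C_1\|x^0\|_1$ of $x^t$. If $z'\in P_0$ and $Az'=Az$, then $x^0+tz'$ is feasible for the problem defining $S_t$. Hence
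\[
\|x^0+tz'\|_1\ge\|x^0+tz\|_1-K .
\]
Dividing by $t$ and letting $t\to\infty$ gives $\|z'\|_1\ge\|z\|_1$. Thus $z$ is recovered in $P_0$, and Lemma \ref{kkt} completes (i).

In case (ii), all of $S_t$ is within distance $K$ of $x^t$. Let $z'\in S(Az,0,0)$. Then $q_0(tz')\in\M$ and $q_b(x^0+tz')=q_b(x^0)+q_0(tz')$, so $\Delta_b(x^0+tz')\le\|q_b(x^0)\|_1$. By \eqref{two}, some point of $S_t$ is within distance $\kappa\|q_b(x^0)\|_1$ of $x^0+tz'$. Therefore $t\|z-z'\|_B\le K+\kappa\|q_b(x^0)\|_1$ for all $t>0$, and $z'=z$.
\end{proof}

For exactly sparse vectors only the condition at $b$ is needed, since it makes $\Delta_b(x)$ vanish. This gives the following comparison of \eqref{P0} and \eqref{P1}.

\begin{corollary}
Suppose that the facial weak RSP of order $k$ holds at $b$ and that \eqref{P0} has optimal value at most $k$. Then each optimal solution $x$ of \eqref{P0} satisfies $\|x-x^*\|_B\le2\kappa\tau\varepsilon$ for some optimal solution $x^*$ of \eqref{P1}.
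\end{corollary}

The constant $\kappa$ can be large, and the solution in \eqref{new} depends on $x$. Both drawbacks disappear when the sparsity level is lowered by as little as one. Suppose that the restricted weak RSP of order $(k,r)$ holds, and fix a certificate for each pattern in Definition \ref{def:kr}. Choose $\alpha,\beta$ so that all these certificates satisfy
\begin{equation}\label{ab}
|\nu^T\xi|\le\alpha\rho(\xi)\quad(\xi\in R^m),\qquad\|h\|_\infty\le\beta .
\end{equation}
The proof below refines the usual null space argument \cite[Chapter 4]{FR}.

\begin{theorem}\label{lower}
Let $(A^T,B^T)$ have the restricted weak RSP of order $(k,r)$, and let $0\le k'<k<n$. Every feasible $x$ and every optimal solution $x^*$ of \eqref{P1} satisfy
\begin{equation}\label{low}
\|x-x^*\|_1\le\frac{2(n-k)}{k-k'}\,\sigma_{k'}(x)_1+\frac{n-k'}{k-k'}\big\{2\alpha\varepsilon+\beta\sigma_r(b-Bx)_1\big\}.
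\end{equation}
\end{theorem}

\begin{proof}
Put $v=x^*-x$ and $\delta=2\alpha\varepsilon+\beta\sigma_r(b-Bx)_1$. Arrange the entries of $|v|$ in decreasing order. Let $V_1$, $V_2$ and $V_3$ be the sums of the first $k'$, the next $k-k'$ and the last $n-k$ of them. Then $V_3\le\frac{n-k}{k-k'}V_2$.

Let $T$ index the first $k$ entries, and let $\bar I$ index the $r$ largest entries of $b-Bx$. Take the certificate of $(T\cap J_-(v),T\cap J_+(v),I)$. Since $\rho(Av)\le2\varepsilon$, $Bv\le b-Bx$ and $h\le0$,
\[
-V_1-V_2+V_3\ge\eta^Tv=\nu^TAv+h^TBv\ge-2\alpha\varepsilon+h^T(b-Bx)\ge-\delta .
\]
Next let $J$ index the $k'$ largest entries of $|x|$. From $\|x+v\|_1\le\|x\|_1$ we get $\|v_{\bar J}\|_1\le\|v_J\|_1+2\sigma_{k'}(x)_1$. Also $\|v_J\|_1\le V_1$ and $\|v_{\bar J}\|_1\ge V_2+V_3$. We have shown that
\[
V_1+V_2\le V_3+\delta,\qquad V_2+V_3\le V_1+2\sigma_{k'}(x)_1 .
\]
Adding these inequalities gives $2V_2\le2\sigma_{k'}(x)_1+\delta$. Hence
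\[
\|v\|_1\le2V_3+\delta\le\frac{n-k}{k-k'}\big(2\sigma_{k'}(x)_1+\delta\big)+\delta,
\]
which is \eqref{low}.
\end{proof}

It remains to examine the constants. Observe that Lemma \ref{prox} and Theorem \ref{main} hold with the same proofs, and the same $\kappa$ and $\tau$, for a weighted objective $\sum_j\omega_j|x_j|$ with $\omega>0$. One uses this objective in $f$, and hence in $\M$ and $\Delta_b$, and leaves all distances unweighted. The set $\M$ is still a finite union of closed cones, each determined by a sign pattern.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(i)] For $k\ge1$ and $n=2k+1$, there are pairs $(A,B)$ with arbitrarily large $\kappa$ for which \eqref{new} is attained with a nonzero error by the unique optimal solution.
\item[(ii)] For $1\le k'<k\le n/2$, equality with a nonzero error occurs in \eqref{low}.
\item[(iii)] For every pair $(A,B)$ with $\ker A\ne\{0\}$, $\kappa$ is the least constant for which \eqref{two} holds for all positive weights.
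\end{enumerate}
In (i) and (ii), $C$ has full row rank, the restricted weak RSP of order $(k,r)$ holds for all $r$, and only the sparsity term of the bound is nonzero.
\end{proposition}

\begin{proof}
Let $v\in R^n$ have positive entries, any $k$ of which sum to at most $\|v\|_1/2$. Take $A$ of full row rank with kernel spanned by $v$, and $B=e_1^T$. Then $C$ is invertible. Every $k$-sparse $z$ has $\|z+tv\|_1\ge\|z\|_1$ for all $t$. Lemma \ref{kkt}, applied with an inactive inequality, gives the RSP for all $r$. For a set $T\ni1$, put $x=v_T$, $y=Ax$, $b=Bx$ and $\varepsilon=0$. The feasible points are $x-tv$ with $t\ge0$, and
\[
\|x-tv\|_1=|1-t|\,\|v_T\|_1+t\|v_{\bar T}\|_1 .
\]

(i) Take $v=(1,\dots,1,\theta)$ with $0<\theta<1$, and $T=[k]\cup\{n\}$. The only minimizer is $t=1$. Here $\sigma_k(x)_1=\theta$ and $\kappa=(2k+1+\theta)/\theta$, while the error is $\|v\|_B=2k+1+\theta$.

(ii) Take $v=(n-2k+1,1,\dots,1)$ and $T=[k]$. Then $\|v_T\|_1=\|v_{\bar T}\|_1=n-k$, so $t=1$ is optimal. The error is $\|v\|_1=2(n-k)$, and $\sigma_{k'}(x)_1=k-k'$.

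(iii) Let $g$ attain \eqref{kappa}, scaled so that a nonzero entry of least modulus is $g_{i_0}=1$. Put $Z=\{i_0\}\cup\{i:g_i=0\}$. As $g$ is elementary, no nonzero vector of $W$ vanishes on $Z$. Equivalently, the subspace
\[
W^\perp=\{(A^T\nu+B^Th,\ h):\nu\in R^m,\ h\in R^l\}
\]
projects onto all of $R^{\bar Z}$. Call the first $n$ coordinates signal coordinates and the others slack coordinates. Consider the subspace of those $\zeta\in W^\perp$ that vanish at the slack coordinates outside $Z$. No signal coordinate outside $Z$ vanishes identically on it. Its vectors that are negative at all slack coordinates in $Z$ form a nonempty relatively open set. We can therefore choose $\zeta$ in this open set with $\zeta_j\ne0$ at every signal coordinate $j\notin Z$.

For $j\in[n]$, put $\omega_j=|\zeta_j|$ if $j\notin Z$ and $\omega_j=|\zeta_j|+1$ if $j\in Z$. Fix $K>\|g\|_\infty$. Let $p$ vanish on $Z$, and outside $Z$ let it equal $K\operatorname{sign}\zeta_j$ at signal coordinates and $K$ at slack coordinates. Comparing coordinates gives
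\[
f(p+w)-f(p)\ge\zeta^Tw=0\qquad(w\in W),
\]
with strict inequality if $w_Z\ne0$. Hence $p\in\M^\circ$. The same argument applies to $p+g-e_{i_0}$, which has the same signs as $p$. Define $x$ and $b$ by $q_b(x)=p+g$, and let $y=Ax$ and $\varepsilon=0$. Then $\Delta_b(x)\le1$, whereas the unique optimal solution is at distance $\|g\|_1=\kappa$ from $x$.
\end{proof}

\section{Special cases}\label{sec:special}
We first return to the setting of \cite{XZ}. For $c,d,\hat d\in[1,\infty]$, with $c',d'$ the exponents conjugate to $c,d$, the constants in \eqref{old} are
\[
\vartheta(c)=\|(CC^T)^{-1}C\|_{\infty\to c},\qquad\Upsilon(d,\hat d)=\vartheta(\hat d)\max_G\|U_G^{-1}\|_{\hat d\to d},
\]
and $\hat\Upsilon=\max\{\Upsilon(1,1),\Upsilon(\infty,\infty),\vartheta(1)\}$. Here $U_G$ ranges over the invertible $m\times m$ submatrices of $U$. The constant $\sigma'$ comes from the linear program
\begin{equation}\label{LP}
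\begin{array}{cl}
\min\limits_{z,t,\lambda}&e^Tt\\
\text{s.t.}&|z|\le t,\quad Bz\le b,\quad M^T(y-Az)\le\lambda_1e,\quad(t,\lambda)\ge0,\\
&|U^T(Az-y)|\le\lambda_2e,\quad|U^T(Az-y)|\le\lambda_3,\\
&a_1\lambda_1+a_2\lambda_2+a_3e^T\lambda_3\le\varepsilon,
\end{array}
\end{equation}
where the columns of $M$ are the unit normals of the approximating polytope and include all $\pm e_j$. Let $D(w)$ be the dual objective, and let $w_3\ge0$ be the multiplier of the last constraint. Its coefficient in $D$ is $-\varepsilon$, and increasing $w_3$ preserves dual feasibility. Let $\Theta$ be the solution set of the system formed by the primal constraints, the dual constraints and the equation $e^Tt-D(w)=0$ \cite[Lemma 4.1]{XZ}. We use only the fact that $\sigma'$ is a valid constant in Lemma \ref{hoff} for the coefficient matrices of this system.

\begin{proposition}\label{compare}
Under the hypotheses of \eqref{old}, the following statements hold.
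\begin{enumerate}
\item[(i)] $\tau\le\hat\Upsilon$, and one can take $\alpha=\hat\Upsilon$ and $\beta=\vartheta(\infty)$ in \eqref{ab}.
\item[(ii)] $\sigma'\ge1/\varepsilon$.
\item[(iii)] There is a constant $H=H(A,B)$, with $H\le\sigma'$ for all data and all polytopes, such that for each $x$ some optimal $x^*$ satisfies
\[
\|x-x^*\|_2\le N(x)+H\big\{2\sigma_k(x)_1+2N(x)+\vartheta(c)\|(b-Bx)^+\|_{c'}+\|(Bx-b)^+\|_1\big\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We use the multiplier estimates of \cite{XZ}. For $\|\eta\|_\infty\le1$ put $(\nu,h)=(CC^T)^{-1}C\eta$. Every certificate has this form. For all $c$ we have $\|\nu\|_c\le\vartheta(c)$ and $\|h\|_c\le\vartheta(c)$. Padding $U_G^{-1}\nu$ with zeros gives $g$ with $Ug=\nu$ and $\|g\|_d\le\Upsilon(d,\hat d)$. Thus
\[
|\nu^T\xi|\le\vartheta(1)\|\xi\|_2,\qquad|\nu^T\xi|\le\Upsilon(d,\hat d)\|U^T\xi\|_{d'} .
\]
Combine the first inequality and the cases $d=\hat d=1$ and $d=\hat d=\infty$ of the second, with weights $a_1,a_2,a_3$. This gives $|\nu^T\xi|\le\hat\Upsilon\rho(\xi)$.

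The vector $u(\xi)=C^T(CC^T)^{-1}(\xi,0)$ satisfies $Au(\xi)=\xi$, $Bu(\xi)=0$ and $\eta^Tu(\xi)=\nu^T\xi$. Maximizing over $\eta$ yields
\begin{equation}\label{u}
\|u(\xi)\|_B=\|u(\xi)\|_1\le\min\big\{\hat\Upsilon\rho(\xi),\ \Upsilon(d,\hat d)\|U^T\xi\|_{d'}\big\}.
\end{equation}

(ii) As $C$ has full row rank, there is $z^0$ with $Az^0=y$ and $Bz^0=b$. The point $(z^0,|z^0|,0)$ is feasible for \eqref{LP}, with slack $\varepsilon$ in the last constraint. Hence $\Theta\ne\emptyset$, and every dual feasible $w$ satisfies $\|z^0\|_1-D(w)\ge\varepsilon w_3$. On $\Theta$ we have $D(w)=e^Tt\ge0$, and so $w_3\le\|z^0\|_1/\varepsilon$.

Take a point of $\Theta$ and increase its coordinate $w_3$ by $\mu>0$. Only the equation $e^Tt-D(w)=0$ is violated, by the amount $\varepsilon\mu$. Lemma \ref{hoff} gives $\mu-\|z^0\|_1/\varepsilon\le\sigma'\varepsilon\mu$. Now let $\mu\to\infty$.

(iii) Let $H$ be the least constant such that, for every nonempty set $Q=\{z:Az=y',\ Bz\le b',\ \|z\|_1\le\theta\}$ and every $x'$ with $Ax'=y'$,
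\begin{equation}\label{H}
\min_{z\in Q}\|x'-z\|_2\le H\big\{\|(Bx'-b')^+\|_1+(\|x'\|_1-\theta)^+\big\}.
\end{equation}
To see that $H\le\sigma'$, let $w^*$ be dual optimal for \eqref{LP}. In the system defining $\Theta$, replace $(y,b,\varepsilon)$ by $(y',b',0)$ in the primal constraints, and replace the last equation by $e^Tt-D(w)=\theta-D(w^*)$. Only right-hand sides have changed. The new system is solved by any $z\in Q$ together with $t\ge|z|$ satisfying $e^Tt=\theta$, $\lambda=0$ and $w=w^*$. In any solution, $\lambda_i=0$ for an index with $a_i>0$, which forces $Az=y'$. Also $\|z\|_1\le e^Tt\le\theta$, and so $z\in Q$. Now take the point $(x',t,0,w^*)$ with $t\ge|x'|$ and $e^Tt=\max\{\theta,\|x'\|_1\}$. Its residual is the expression in braces in \eqref{H}. Hence $H\le\sigma'$.

Let $\hat x$ be optimal for \eqref{P1}, and put $x'=x+u(A\hat x-y)-u(Ax-y)$. Then $Ax'=A\hat x$ and $Bx'=Bx$, and \eqref{u} gives $\|x'-x\|_1\le N(x)$. Take a certificate for the signs of $x$ on its $k$ largest entries in modulus, with $I=[l]$. Then
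\[
\|\hat x\|_1\ge\eta^T\hat x=\eta^Tx'+h^TB(\hat x-x)\ge\|x\|_1-2\sigma_k(x)_1-N(x)-\vartheta(c)\|(b-Bx)^+\|_{c'} .
\]
Also $\|x'\|_1\le\|x\|_1+N(x)$. Apply \eqref{H} with $(y',b',\theta)=(A\hat x,b,\|\hat x\|_1)$. All points of this set $Q$ are optimal for \eqref{P1}, and the result follows.
\end{proof}

Thus, under the hypotheses of \cite{XZ}, each feasible $x$ has an optimal $x^*$ with
\[
\|x-x^*\|_2\le\kappa\big\{\sigma_k(x)_1+\|Bx-b\|_1+2\hat\Upsilon\varepsilon\big\}.
\]
The noise term is of order $\varepsilon$, while the term $2\sigma'\varepsilon\hat\Upsilon$ in \eqref{old} is at least $2\hat\Upsilon$. Part (ii) gives $\kappa\le2\sigma'$ for $\varepsilon\le2/\kappa$. We do not claim this inequality for larger $\varepsilon$. Part (iii) covers all noise levels: apart from its first summand $N(x)$, which carries no Robinson factor, each term is at most the corresponding term of \eqref{old}.

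Secondly, Theorem \ref{fixed} gives exact conditions for the usual structured models. They are listed in Table \ref{tab}, where $\bar a_j$ is the average of the first $j$ columns of $A$. The models in the last two rows have $l\ge n$, so \eqref{old} does not apply to them.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for stability in the sense of Theorem \ref{fixed}(i).}\label{tab}
\smallskip
\begin{tabular}{ll}\toprule
Side constraint&Condition\\\midrule
none, or $Bx\le b$ with $b>0$&$A^T$ has the weak RSP of order $k$\\
$x\ge0$, or $0\le x\le\bar u$ with $\bar u>0$&for each $|J|\le k$, some $\nu$ has $A^T\nu\le e$ with equality on $J$\\
$x_1\ge\dots\ge x_n\ge0$&some $\nu$ has $\nu^T\bar a_j\le1$ for all $j$, with equality for $j\le k$\\\bottomrule
\end{tabular}
\end{table}

For the first two rows, consider sparse points close to the origin. They realize all admissible signs and have the smallest active sets, namely the empty set and the constraints $x_j\ge0$ off the support, respectively. Their certificates also serve all other sparse points of $P_b$ and $P_0$. For the third row, write $x=\sum_j\mu_je_{[j]}/j$ with $\mu\ge0$. Then $\|x\|_1=e^T\mu$ and $Ax=\sum_j\mu_j\bar a_j$, and $x$ is $k$-sparse exactly when $\mu$ is supported in $[k]$. The stated condition follows from linear programming duality.

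Thirdly, suppose that $C$ is an integer matrix whose minors have modulus at most $\Gamma\ge1$. The space $W$ is the kernel of $\left[\begin{smallmatrix}A&0\\B&\mathrm{Id}\end{smallmatrix}\right]$. An elementary vector has at most $m+l+1$ nonzero entries, and by Cramer's rule it is proportional to an integer vector with entries of modulus at most $\Gamma$. Hence $\kappa\le(m+l+1)\Gamma$. In particular, $\kappa\le m+l+1$ when $C$ is totally unimodular.

Finally, two examples show that the conditions in Theorem \ref{fixed} cannot be replaced by simpler ones.

\begin{example}[The recession cone is needed]
Let $A=(1,2)$, $k=1$ and $P_b=\{x\in R^2:x_2\ge1\}$. The $1$-sparse points of $P_b$ are $(0,t)$ with $t\ge1$, and all are uniquely recovered. For $x=(2t,1)$ with $t\ge1$ we have $\sigma_1(x)_1=1$, but $S(Ax,b,0)=\{(0,t+1)\}$. The $\ell_1$ error is $3t$, so \eqref{stab} fails for every $C_1$.
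\end{example}

\begin{example}[The hypotheses of \cite{XZ} do not remove the slack]
Let
\[
A=(1,1,-2),\qquad B=\begin{pmatrix}1&-3&0\\-3&1&0\end{pmatrix}.
\]
The matrix $C$ is invertible. The choices $2(\nu,h_1,h_2)=(\pm1,0,0)$, $(0,-1,-1)$, $(-1,-1,0)$, $(-1,0,-1)$ give
\[
\eta=\pm(\tfrac12,\tfrac12,-1),\quad(1,1,0),\quad(-1,1,1),\quad(1,-1,1).
\]
So the restricted weak RSP of order $1$ holds. For $b=(1,1)$, the point $e_1\in P_b$ is not recovered, since $-e_3/2\in P_b$ has the same image and a smaller norm. Thus \eqref{stab} fails. For $b=0$, the only $1$-sparse feasible points are the multiples of $e_3$, and they are uniquely recovered. Then \eqref{stab} holds for every optimal solution, although $A^T$ does not have the weak RSP of order $1$.
\end{example}

\section{Conclusion}
For any matrices and any noise norm, the distance from a signal to the solution set of \eqref{P1} is determined by the quantity $\Delta_b(x)$ in \eqref{delta}, up to the factor $\kappa$ and a term linear in the noise. This removes the rank condition, the polytope approximation and the data dependence from the theorem of Xu and Zhao, and it leads to necessary and sufficient conditions for stability with and without a slack term. At the full order $k$, the sparsity coefficient cannot be bounded in terms of the dimensions alone. At every lower order $k'$, the restricted weak RSP gives the coefficient $2(n-k)/(k-k')$ for all optimal solutions.

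\end{document}
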